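\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Ai}{Ai}
\begin{document}

\title{Lower bounds for the first Dirichlet eigenvalue\\ via inverse iteration: the exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $\phi_n$ be the inverse iterates of the constant function for the Dirichlet Laplacian in a bounded domain of $\mathbb{R}^N$, $N\geq2$. The number $\inf\phi_n/\phi_{n+1}$ is a lower bound for the first eigenvalue. We prove that its relative error is at most $C_N(\log(2n)/n)^{2/3}$ on every bounded domain and at most $C_Nn^{-2/3}$ on every convex one, with no assumption on the boundary or on the spectral gap. The second order is optimal in every dimension, and in the plane it is attained by thin triangles. The first is optimal, logarithm included, in all sufficiently high dimensions. A version with shift yields a domain-independent rate for an adaptive algorithm. For the $p$-Laplacian, $1<p<\infty$, we prove that the corresponding lower bounds converge on every bounded domain, with relative error at most $C_{N,p}\log(2n)/\sqrt n$.
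\end{abstract}

\section{Introduction}

In \cite{BEM} Biezuner, Ercole and Martins proposed to compute the first eigenvalue of the $p$-Laplacian by inverse iteration from the constant function. In \cite{BEGM}, with Giacchini, they developed the case $p=2$ with a shift $\sigma$. For a bounded domain $\Omega\subset\mathbb{R}^N$, $N\geq2$, the process is
\begin{equation}\label{iter}
\phi_0\equiv1\quad\text{and}\quad
\begin{cases}-\Delta\phi_{n+1}-\sigma\phi_{n+1}=\phi_n&\text{in }\Omega,\\ \phi_{n+1}=0&\text{on }\partial\Omega.\end{cases}
\end{equation}
Their algorithm reads the eigenvalue at a single point, from
\[
\mu_n(x):=\sigma+\frac{\phi_n(x)}{\phi_{n+1}(x)}.
\]
We consider shifts $0\leq\sigma<\lambda_1$, where $\lambda_1$ is the first eigenvalue. It is then proved in \cite{BEGM} that $\mu_n\to\lambda_1$ on compact subsets of $\Omega$, with an error that depends on the subset and on the spectral gap.

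The function $\mu_n$ also provides something that Rayleigh quotients do not. By Barta's inequality \cite{Barta}, the number
\[
\underline\mu_n:=\inf_\Omega\mu_n
\]
is a \emph{lower} bound for $\lambda_1$. For a method intended for arbitrary domains one wants to know how good this bound is after $n$ solves. Convergence on compact sets does not even show that $\underline\mu_n\to\lambda_1$, because the infimum may move towards a rough boundary.

Our main purpose is to answer this question. For $\sigma=0$ and $n\geq1$ we prove that
\begin{equation}\label{main}
0<\frac{\lambda_1-\underline\mu_n}{\underline\mu_n}\leq
\begin{cases}
C_N\left(\dfrac{\log 2n}{n}\right)^{2/3}&\text{for every bounded domain},\\[3mm]
C_N\,n^{-2/3}&\text{for every bounded convex domain}.
\end{cases}
\end{equation}
The exponent $2/3$ cannot be improved in any dimension $N\geq2$. For large $n$, the order $n^{-2/3}$ is attained by a triangle with an angle $\pi/(4n)$ and by prisms over it. The logarithm cannot be removed either, at least for $N\geq3002$.

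We also prove a shifted form of (\ref{main}). The final section of \cite{BEGM} discusses using the current eigenvalue estimate as the next shift. Algorithm 1 does this with the pointwise quotient. It is a restarted form of Noda's iteration for matrices \cite{Noda}. We show that on every bounded domain its output satisfies $0<1-\sigma_j/\lambda_1\leq e^{-c_N\sqrt j}$.

\begin{algorithm}[!ht]
\caption{Increasing lower bounds for the first eigenvalue}
\begin{algorithmic}[1]
\STATE $\sigma_0=0$
\FOR{$j=0,1,2,\ldots$}
\STATE Compute $\phi_1$ and $\phi_2$ from (\ref{iter}) with $\sigma=\sigma_j$
\STATE $\sigma_{j+1}=\sigma_j+\inf_\Omega\phi_1/\phi_2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the $p$-Laplacian the analogous lower bounds were introduced in \cite{BEM}, where the method was validated for balls and for $p=2$, and was expected to work in general. Hynd and Lindgren \cite{HL} proved the convergence of the normalized iterates and of the quotients of their norms. We prove that the pointwise lower bounds converge to the first eigenvalue for every $p>1$ and every bounded domain, again at a rate that does not depend on the domain.

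The closest earlier results known to us are bounds for supremum norms. The inequality $\lambda_1\|\phi_1\|_\infty\leq C_N$ of van den Berg and Carroll \cite{vdBC}, extended to the $p$-Laplacian in \cite{vdBB}, says that $\underline\mu_0$ is correct up to a dimensional factor. Vogt \cite{Vogt} sharpened it. His bounds for the heat semigroup also imply $\lambda_1^n\|\phi_n\|_\infty\leq C_Nn^{N/4}$; see \cite{BMW} for related estimates. Hence the root $\|\phi_n\|_\infty^{-1/n}$ is a lower bound with relative error $O(\log n/n)$. Such estimates do not compare $\phi_n$ and $\phi_{n+1}$ at points where both are very small, and our examples show that the pointwise quotient obeys a different law.

To prove (\ref{main}) we follow the law of Brownian motion conditioned to stay in $\Omega$ until a given time. As is known from the theory of Schr\"odinger bridges \cite{Leonard,Conforti}, this curve of densities behaves like a mechanical system with a conserved energy. We compare the curve with slower versions of itself, a device also used for thermodynamic uncertainty relations \cite{GHPE}. An explicit family of time changes then shows that the kinetic action grows at most cubically near the final time. This is the source of the exponent $2/3$.

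Section \ref{def} fixes the notation. Section \ref{heat} contains the estimate for the heat flow, and Section \ref{conv} applies it to (\ref{iter}). The extremal domains are constructed in Section \ref{ex}, and the $p$-Laplacian is treated in Section \ref{plap}. Section \ref{final} lists what remains open.

\section{Definition of the pointwise error}\label{def}

Let $\lambda_1<\lambda_2\leq\cdots$ be the Dirichlet eigenvalues of $\Omega$, with orthonormal eigenfunctions $e_k$ and $e_1>0$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $N$.

For $0\leq\sigma<\lambda_1$ the operator $G:=(-\Delta-\sigma)^{-1}$ preserves positivity, and $\phi_n=G^n1$. Let $K_t(x,y)$ be the Dirichlet heat kernel and put $u(x,t):=\int_\Omega K_t(x,y)\,dy$. Then
\begin{equation}\label{gamma}
\phi_n(x)=\frac1{(n-1)!}\int_0^\infty t^{n-1}e^{\sigma t}u(x,t)\,dt,\qquad n\geq1.
\end{equation}
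We define the \emph{pointwise error} by
\[
\varepsilon_n=\varepsilon_n(\Omega,\sigma):=(\lambda_1-\sigma)\sup_\Omega\frac{\phi_{n+1}}{\phi_n}-1=\frac{\lambda_1-\underline\mu_n}{\underline\mu_n-\sigma}.
\]

\begin{lemma}\label{mono}
The sequence $\varepsilon_n$ is positive and nonincreasing. If $f\in L^2(\Omega)$ is nonnegative, $i\geq n$ and $j\geq0$, then
\[
(\lambda_1-\sigma)^j\langle f,\phi_{i+j}\rangle\leq(1+\varepsilon_n)^j\langle f,\phi_i\rangle.
\]
\end{lemma}

\begin{proof}
The function $(\lambda_1-\sigma)\phi_{n+1}-\phi_n$ is orthogonal to $e_1$. It is not identically zero, since $G$ is injective and $\phi_1$ is not constant. Thus it is positive somewhere. The other assertions follow by applying $G$ repeatedly to $(\lambda_1-\sigma)\phi_{n+1}\leq(1+\varepsilon_n)\phi_n$.
\end{proof}

\section{A differential inequality for the heat flow}\label{heat}

We write $H(\rho):=-\int\rho\log\rho$ for the entropy of a probability density, and begin with two independent lemmas.

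\begin{lemma}\label{entropy}
Let $\rho,\rho'$ be bounded probability densities with compact support. Suppose that $\sqrt\rho\in H^1(\mathbb{R}^N)$ and that $|\int\chi(\rho-\rho')|\leq d$ for every $1$-Lipschitz function $\chi$. Then
\[
H(\rho')-H(\rho)\leq C+N\log\left(1+d\,\|\nabla\sqrt\rho\|_2\right).
\]
\end{lemma}

\begin{proof}
Put $r=\|\nabla\sqrt\rho\|_2^{-1}$ and $D=r+d$. Let $\zeta$ be the convolution of $\rho$ with the probability density proportional to $e^{-|y|/D}$. The function $\log\zeta$ is $1/D$-Lipschitz, so Jensen's inequality gives
\[
H(\rho')\leq-\int\rho'\log\zeta\leq1-\int\rho\log\zeta.
\]
Divide $\mathbb{R}^N$ into cubes $Q$ of side $r$, and let $\bar\rho$ be the average of $\rho$ on each cube. Since $\zeta\geq c(r/D)^N\bar\rho$, we get
\[
H(\rho')-H(\rho)\leq C+N\log\frac Dr+\int\rho\log\frac\rho{\bar\rho}.
\]
The last integral is at most $\frac N2\int\rho^{1+2/N}\bar\rho^{-2/N}$. This is bounded by a constant, as we see by summing the Gagliardo--Nirenberg inequalities
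\[
\int_Q\rho^{1+2/N}\leq C\bar\rho^{\,2/N}\int_Q\left(\rho+r^2|\nabla\sqrt\rho|^2\right).\qedhere
\]
\end{proof}

For $0<a<r\leq R$ and $\alpha=\pi/(2R)$, define
\[
\eta_a(r):=\frac{\sin\alpha r}{\sqrt{\sin^2\alpha r-\sin^2\alpha a}}.
\]
The substitution $y=\cos\alpha r$, with $b=\cos\alpha a$, gives
\begin{gather}
\int_a^R\eta_a\,dr=\frac1\alpha\int_0^b\frac{dy}{\sqrt{b^2-y^2}}=R,\label{iso1}\\
\int_a^R(\eta_a+\eta_a^{-1})\sin^2\alpha r\,dr=\frac1\alpha\int_0^b\left(\frac{1-y^2}{\sqrt{b^2-y^2}}+\sqrt{b^2-y^2}\right)dy=R.\label{iso2}
\end{gather}

\begin{lemma}\label{cubic}
Let $k\geq0$ be continuous and integrable on $(0,R]$, let $A(r)=\int_0^rk$, and let $\Lambda>0$. Suppose that
\[
2A(a)<2\Lambda+\int_a^Rk\,(\eta_a+\eta_a^{-1}-2)\,dr
\]
for every $a\in(0,R)$ such that $ak(a)\leq3A(a)$. Then
\[
A(r)\leq\Lambda+2A(R)(r/R)^3\qquad\text{for }0<r\leq R.
\]
\end{lemma}

\begin{proof}
Let $P(r)=\int_0^r\sin^2\alpha t\,dt$. Then $P(R)=R/2$ and $P(r)/P(R)\leq2(r/R)^3$. Moreover $rP'(r)\leq3P(r)$, because $t^{-1}\sin\alpha t$ decreases on $(0,R]$.

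Put $\beta=\sup_{(0,R]}(A-\Lambda)/P$. We may assume that $\beta>0$. The supremum is then attained at some point $a$, and it suffices to show that $a=R$.

If $a<R$, then $k(a)=\beta P'(a)$, and hence $ak(a)\leq3\beta P(a)\leq3A(a)$. We also have $\int_a^rk\leq\beta\int_a^rP'$ for all $r\in[a,R]$. The function $w=\eta_a+\eta_a^{-1}-2$ is nonnegative and decreasing, so its superlevel sets are intervals starting at $a$. Therefore, by (\ref{iso2}),
\[
\int_a^Rkw\leq\beta\int_a^RP'w=\beta\bigl(R-2P(R)+2P(a)\bigr)=2\beta P(a)=2A(a)-2\Lambda.
\]
This contradicts the hypothesis.
\end{proof}

In the rest of this section $\partial\Omega$ is smooth. Fix $x\in\Omega$ and $T>0$, and put
\[
S(t):=e^{\lambda_1t}u(x,t),\qquad\theta:=\frac{S'(T)}{S(T)},\qquad f_t:=e^{\lambda_1t}K_t(x,\cdot),
\]
\[
g_s:=\frac{e^{\lambda_1(T-s)}u(\cdot,T-s)}{S(T)},\qquad\rho_s:=f_sg_s\qquad(0<s\leq T).
\]
By the semigroup property, each $\rho_s$ is a probability density. For $t>0$ and $0<s<T$, the functions $f_t$ and $g_s$ are smooth on $\overline\Omega$. They vanish on $\partial\Omega$ with nonzero normal derivative, by Hopf's lemma. Their quotients are therefore smooth and positive on $\overline\Omega$. Thus
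\[
m_s:=\sqrt{\rho_s},\qquad b_s:=\tfrac12\log(g_s/f_s)
\]
are smooth on $\overline\Omega$, with $m_s=0$ on $\partial\Omega$. This justifies the integrations by parts below. Define
\[
k(r):=\int_\Omega\rho_{T-r}|\nabla b_{T-r}|^2,\qquad A(r):=\int_0^rk,\qquad\Phi(t,s):=\int_\Omega\rho_s\log\frac{f_t}{m_s}.
\]

\begin{lemma}\label{action}
Suppose that $\theta>0$, and let $0<a\leq R<T$.
\begin{enumerate}
\item[(i)] We have $k\geq\theta$ and $2A(R)-\theta R=\Phi(T-R,T-R)-\Phi(T,T)<\infty$.
\item[(ii)] If $a<R$, then
\[
2A(a)\leq\Phi(T,T-a)-\Phi(T,T)+\int_a^Rk\,(\eta_a+\eta_a^{-1}-2)\,dr.
\]
\item[(iii)] For every $t>0$,
\[
\Phi(t,T-a)-\Phi(T,T)\leq\log\frac{S(t)}{S(T)}+C\log\bigl(2+\lambda_1T+A(a)+ak(a)\bigr).
\]
\item[(iv)] If $\Omega$ is convex, then $\Phi(T,T-a)-\Phi(T,T)\leq N/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $f_s=m_se^{-b_s}$ and $g_s=m_se^{b_s}$. The semigroup property gives
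\[
\theta=\int g_s\,\partial_sf_s=\lambda_1-\int\nabla f_s\cdot\nabla g_s=\lambda_1-\int|\nabla m_s|^2+k(T-s).
\]
Since $m_s\in H_0^1(\Omega)$ has unit norm, this reads
\begin{equation}\label{energy}
k(T-s)-\theta=\int|\nabla m_s|^2-\lambda_1\geq0.
\end{equation}
The density satisfies the continuity equation
\begin{equation}\label{cont}
\partial_s\rho_s=g_s\Delta f_s-f_s\Delta g_s=-2\operatorname{div}(\rho_s\nabla b_s).
\end{equation}
Put $\psi=\log(f_t/m_s)$. From (\ref{energy}) and (\ref{cont}) we obtain
\begin{align*}
\partial_t\Phi&=\lambda_1-\int\nabla(m_se^{-\psi})\cdot\nabla(m_se^{\psi})=\int\rho_s|\nabla\psi|^2-k(T-s)+\theta,\\
\partial_s\Phi&=2\int\rho_s\nabla b_s\cdot\nabla\psi.
\end{align*}
When $t=s$ we have $\psi=-b_s$, so $\frac d{ds}\Phi(s,s)=\theta-2k(T-s)$. By bounded convergence, $\Phi(s,s)=\int(g_sf_s\log f_s-\frac12\rho_s\log\rho_s)$ is continuous up to $s=T$. This proves (i).

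For any number $\eta>0$, completing the square gives
\[
\eta\,\partial_t\Phi+\partial_s\Phi\geq\theta\eta-(\eta+\eta^{-1})\,k(T-s).
\]
We integrate this along the curve $t(s)=T-R+\int_{T-s}^R\eta_a$, for $T-R\leq s\leq T-a$. By (\ref{iso1}) the curve ends at $t=T$. Hence
\[
\Phi(T,T-a)-\Phi(T-R,T-R)\geq\theta R-\int_a^Rk\,(\eta_a+\eta_a^{-1})\,dr.
\]
Adding the identity in (i), we get (ii).

Since $f_T=S(T)\rho_T$, we have $\Phi(T,T)=\log S(T)-\frac12H(\rho_T)$. Jensen's inequality gives the two bounds
\begin{equation}\label{jensen}
\Phi(t,s)\leq\log S(t)-\tfrac12H(\rho_s),\qquad\Phi(t,s)\leq\log\|f_t\|_2.
\end{equation}
By (\ref{cont}), every $1$-Lipschitz function $\chi$ satisfies
\[
\left|\int\chi\,(\rho_T-\rho_{T-a})\right|\leq2\int_0^a\sqrt k\leq2\sqrt{aA(a)}.
\]
By (\ref{energy}), $\|\nabla m_{T-a}\|_2^2\leq\lambda_1+k(a)$. Thus (iii) follows from Lemma \ref{entropy} and the first bound in (\ref{jensen}).

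If $\Omega$ is convex, then $K_T(x,\cdot)$ is log-concave \cite{BL}. Every log-concave probability density on $\mathbb{R}^N$ satisfies $H(\rho)+\log\|\rho\|_\infty\leq N$ \cite{BM}. Since $\|\rho_T\|_2^2\leq\|\rho_T\|_\infty$, the second bound in (\ref{jensen}) yields
\[
\Phi(T,T-a)-\Phi(T,T)\leq\log\|\rho_T\|_2+\tfrac12H(\rho_T)\leq N/2.\qedhere
\]
\end{proof}

We can now prove the differential inequality. Put
\[
M(t):=\frac2{t\,S(t)}\int_{t/2}^tS(s)\,ds,\qquad B(t):=\log\bigl(2+\lambda_1t+M(t)\bigr).
\]

\begin{proposition}\label{harnack}
Let $\Omega$ be a smooth bounded domain. For every $x\in\Omega$ and $T>0$,
\[
T\,\frac{S'(T)}{S(T)}\leq C\,L(T)^{2/3}B(T)^{1/3},\qquad\text{where }L(t):=\log\bigl(2+\lambda_1t+B(t)\bigr).
\]
If $\Omega$ is convex, the same inequality holds with $L\equiv1$.
\end{proposition}

\begin{proof}
We may assume that $\theta>0$. We write $M,B,L$ for the values at $T$. Since $\int k(1+A)^{-2}\leq1$, Chebyshev's inequality shows that each of the conditions
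\[
Tk(R)\leq12\,(1+A(R))^2,\qquad S(T-R)\leq6M\,S(T)
\]
fails on a subset of $[T/4,T/2]$ of measure at most $T/12$. Fix $R\in[T/4,T/2]$ satisfying both. As $\theta R\leq A(R)$, parts (i) and (iii) of Lemma \ref{action} give
\[
A(R)\leq\log(6M)+C\log\bigl(2+\lambda_1T+A(R)\bigr).
\]
It follows that $A(R)\leq CB$.

By parts (ii) and (iii), or (ii) and (iv) in the convex case, Lemma \ref{cubic} now applies with $\Lambda=CL$. Therefore
\[
\theta r\leq A(r)\leq CL+CB\,(r/T)^3\qquad\text{for }0<r\leq T/4.
\]
Choose $r=\frac T4\bigl(L/(L+B)\bigr)^{1/3}$ and use $L\leq CB$.
\end{proof}

\section{Domain-independent convergence of inverse iteration with shift}\label{conv}

The upper bounds in (\ref{main}) are the case $\sigma=0$ of the next result.

\begin{theorem}\label{upper}
Let $\Omega\subset\mathbb{R}^N$ be a bounded domain, $0\leq\sigma<\lambda_1$ and $n\geq1$. Put $\ell=\log\frac{\lambda_1}{\lambda_1-\sigma}$.
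\begin{enumerate}
\item[(i)] We have
\[
\varepsilon_n\leq\frac Cn\,(\ell+\log2n)^{2/3}(\ell+n)^{1/3}.
\]
\item[(ii)] If $\Omega$ is convex, then
\[
\varepsilon_n\leq\frac Cn\,(\ell+n)^{1/3}.
\]
\end{enumerate}
The constant $C$ depends only on $N$.
\end{theorem}

\begin{proof}
Exhaust $\Omega$ by an increasing sequence of smooth domains, convex if $\Omega$ is. Their first eigenvalues tend to $\lambda_1$ and their heat kernels increase to $K_t$. By (\ref{gamma}), their iterates converge pointwise. We may therefore assume that $\Omega$ is smooth.

Fix $x\in\Omega$, and put $\omega=\lambda_1-\sigma$ and $Z=\omega\phi_{n+1}(x)/\phi_n(x)$. We must estimate $Z-1$, so we may assume that $Z\geq1$. Let $\mathbb{E}$ denote the mean with respect to the probability measure on $(0,\infty)$ proportional to $t^{n-1}e^{-\omega t}S(t)\,dt$. Formula (\ref{gamma}) and an integration by parts give
\[
\mathbb{E}[\lambda_1t]=nZe^\ell,\qquad\mathbb{E}[tS'/S]=\mathbb{E}[\omega t]-n=n(Z-1).
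\]
For $1/2\leq\alpha\leq1$ we have
\[
\int_0^\infty t^{n-1}e^{-\omega t}S(\alpha t)\,dt=\alpha^{-n}\int_0^\infty t^{n-1}e^{-\omega t/\alpha}S(t)\,dt\leq2^n\int_0^\infty t^{n-1}e^{-\omega t}S(t)\,dt.
\]
Averaging over $\alpha$ shows that $\mathbb{E}M\leq2^n$. By Jensen's inequality,
\[
\mathbb{E}B\leq C(n+\ell+\log Z),\qquad\mathbb{E}L\leq C(\log2n+\ell+\log Z).
\]
Proposition \ref{harnack} and H\"older's inequality give
\begin{equation}\label{holder}
n(Z-1)\leq C\,(\mathbb{E}L)^{2/3}(\mathbb{E}B)^{1/3}.
\end{equation}
In particular $Z\leq C(1+\ell+\log Z)$, so $\log Z\leq C(1+\ell)$. Inserting this in (\ref{holder}) proves (i). Taking $L\equiv1$ proves (ii).
\end{proof}

\begin{corollary}
On every bounded domain, the shifts of Algorithm 1 satisfy
\[
0<1-\sigma_j/\lambda_1\leq e^{-c\sqrt j}.
\]
\end{corollary}

\begin{proof}
Lemma \ref{mono} gives $\sigma_j<\lambda_1$ by induction. Put $\ell_j=\log\frac{\lambda_1}{\lambda_1-\sigma_j}$. By Theorem \ref{upper} with $n=1$,
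\[
\frac{\lambda_1-\sigma_{j+1}}{\lambda_1-\sigma_j}=1-\frac1{1+\varepsilon_1(\Omega,\sigma_j)}\leq1-\frac c{1+\ell_j}.
\]
Thus $\ell_{j+1}\geq\ell_j+c/(1+\ell_j)$, and $(1+\ell_j)^2\geq1+2cj$.
\end{proof}

\section{Extremal domains}\label{ex}

In this section $\sigma=0$. Both constructions produce a nonnegative $f$ for which $\lambda_1^i\langle f,\phi_i\rangle$ increases appreciably soon after $i=n$. Lemma \ref{mono} then bounds $\varepsilon_n$ from below.

\subsection{Thin triangles}

For $\kappa>0$ put $W(s)=\max\{-s,\kappa s\}$. Let $0<E_1<E_2<\cdots$ be the eigenvalues of $-d^2/ds^2+2W$ in $L^2(\mathbb{R})$. Choose normalized eigenfunctions $\psi_k$ that are positive near $-\infty$. In terms of the Airy function,
\begin{equation}\label{left}
\psi_k(s)=\beta_k\Ai\bigl(-2^{1/3}(s+E_k/2)\bigr)\quad\text{for }s\leq0,\qquad\beta_k>0.
\end{equation}

\begin{lemma}
If $\kappa$ is small enough, then $\int\psi_2<0$.
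\end{lemma}

\begin{proof}
After a dilation, the potential becomes $\max\{-b^3t,t\}$ with $b=\kappa^{-1/3}$. Let $a_2<a_1<0$ be the two largest zeros of $\Ai$. Consider, for $\zeta\in(a_2,a_1)$, the equation
\[
\frac{\Ai'(\zeta)}{\Ai(\zeta)}=-b\,\frac{\Ai'(\zeta/b^2)}{\Ai(\zeta/b^2)}.
\]
The left side runs from $+\infty$ to $-\infty$, and the right side tends uniformly to $+\infty$ with $b$. So for large $b$ there is a solution $\zeta$, and $\zeta\to a_2$ as $b\to\infty$. The function
\[
\psi(t)=\begin{cases}-\Ai(\zeta)\Ai(-bt+\zeta/b^2)/\Ai(\zeta/b^2),&t\leq0,\\-\Ai(t+\zeta),&t\geq0,\end{cases}
\]
is then an eigenfunction. It is positive near $-\infty$ and has exactly one zero, so it corresponds to $\psi_2$. Its integral tends to $-\int_{a_2}^\infty\Ai$.

The functions $y_\pm(t)=\pm\Ai(a_1\pm t)$ are positive on $(0,a_1-a_2)$ and have the same Cauchy data at $0$. Since $(y_+'y_--y_+y_-')'=2ty_+y_-$, we have $y_+\geq y_-$ on that interval. As $\Ai>0$ on $(a_1,\infty)$, it follows that $\int_{a_2}^\infty\Ai>0$.
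\end{proof}

Fix such a $\kappa$. For large $n$ put $\nu=4n$, $\delta=\nu^{-2/3}$, $h_0=\tan(\pi/\nu)$ and $\varsigma=(\delta h_0)^{1/2}$. Our triangle is
\[
\Omega=\{(x,y):0<y<h(x)\},\qquad h(x)=h_0\min\{x,\,1-\kappa(x-1)\}.
\]
We use the coordinates $s=(x-1)/\delta$ and $z=y/h(x)$, in which $h=h_0(1-\delta W(s))$. For $v\in L^2(\Omega)$ let $\tilde v(s,z)=(\delta h)^{1/2}v(x,y)$, extended by zero to $\mathbb{R}\times(0,1)$. This map is an isometry. The next lemma is a standard thin-domain limit, as in \cite{FS}.

\begin{lemma}\label{thin}
For fixed $k$ and $n\to\infty$ we have $\lambda_k=\nu^2(1+\delta E_k+o(\delta))$. With a suitable choice of sign, $\tilde e_k\to\sqrt2\,\psi_k(s)\sin\pi z$ in $L^2$ and in $L^1$.
\end{lemma}

\begin{proof}
For $v\in H_0^1(\Omega)$, the quantity $\delta^2\int_\Omega(|\nabla v|^2-\pi^2h_0^{-2}v^2)$ equals
\begin{multline}\label{form}
\iint\left(\tilde v_s+\frac{\delta W'}{1-\delta W}\Bigl(z\tilde v_z+\frac{\tilde v}2\Bigr)\right)^2
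+\frac{\delta^2}{h_0^2}\iint\frac{\tilde v_z^2-\pi^2\tilde v^2}{(1-\delta W)^2}\\
+\frac{\pi^2\delta^2}{h_0^2}\iint\bigl((1-\delta W)^{-2}-1\bigr)\tilde v^2.
\end{multline}
The three terms are nonnegative. Note that $\pi^2h_0^{-2}=\nu^2+O(1)$ and $\delta^3\nu^2=1$. If $\tilde v=\sqrt2\,\psi(s)\sin\pi z$ with $\psi\in C_c^\infty(\mathbb{R})$, then (\ref{form}) tends to $\int(\psi'^2+2W\psi^2)$.

Conversely, suppose that $\|\tilde v\|_2$ and (\ref{form}) stay bounded. The second term gives $\iint(\tilde v_z^2-\pi^2\tilde v^2)=O(\delta)$. The first term then bounds $\tilde v_s$ in $L^2$ on bounded sets. The third term is at least $(2-o(1))\iint W\tilde v^2$. Hence a subsequence converges in $L^2$ to some $\sqrt2\,\psi(s)\sin\pi z$, and the lower limit of (\ref{form}) is at least $\int(\psi'^2+2W\psi^2)$. The min-max principle now gives the eigenvalue asymptotics. Since each $E_k$ is simple, the eigenfunctions converge in $L^2$.

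Finally, use the identity $\int|\nabla(\chi e_k)|^2=\int(\lambda_k\chi^2+|\nabla\chi|^2)e_k^2$ with $\chi=1+W$. Keeping only the third term of (\ref{form}), we get $\iint W\chi^2\tilde e_k^2\leq C_k\iint\chi^2\tilde e_k^2$. Thus $\iint\chi^3\tilde e_k^2$ is bounded, and the convergence also holds in $L^1$.
\end{proof}

At either end of the base of $\Omega$, let $\pi/\nu_*$ be the angle and let $(r,\vartheta)$ be polar coordinates, with $\vartheta$ measured from the base. Thus $\nu_*=\nu$ at the origin, and $\nu_*\sim\nu/\kappa$ at the other end. For $|\beta|<\nu_*$ the function $r^\beta\sin\nu_*\vartheta$ is positive and superharmonic in $\Omega$. It dominates the Green potential of minus its Laplacian, so
\begin{equation}\label{super}
G\bigl(r^{\beta-2}\sin\nu_*\vartheta\bigr)\leq\frac{r^\beta\sin\nu_*\vartheta}{\nu_*^2-\beta^2}.
\end{equation}

\begin{lemma}\label{source}
For large $n$ the following hold.
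\begin{enumerate}
\item[(i)] If $m=\lceil1/\delta\rceil$, then $\lambda_3^{m+1}\|\phi_{m+1}\|_2\leq C\varsigma$.
\item[(ii)] There is a nonnegative $f\in L^2(\Omega)$ such that $q:=G^nf\leq1$ and
\[
\varsigma^{-1}\langle q,e_k\rangle\to2^{-5/6}\beta_k\qquad(k=1,2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an end of the base, and let $y=h_*(x)$ be the line containing the upper side through it. By the maximum principle,
\[
\phi_1\leq\tfrac12y\,(h_*-y)\leq C\nu^{-2}\sin\nu_*\vartheta.
\]
Applying (\ref{super}) $m$ times and using $m^3\leq C\nu^2$, we get $\phi_{m+1}\leq C\nu^{-2}(r/\nu_*)^{2m}$. Since $h_*\geq r\sin(\pi/\nu_*)$, we have $r/\nu_*\leq(1+C\nu^{-2})h_*/(\nu h_0)$. The two ends together give
\[
\nu^{2m+2}\phi_{m+1}\leq C(1-\delta W)^{2m}\leq Ce^{-2W(s)}.
\]
This proves (i), because $\lambda_3^{m+1}\leq C\nu^{2m+2}$ by Lemma \ref{thin}.

Now take polar coordinates at the origin. Put $\Pi=\prod_{j=0}^{n-1}(\nu^2-4j^2)$ and
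\[
f=\Pi\,r^{-2n}\sin\nu\vartheta\;\mathbf{1}_{\{r_0<r<1\}},
\]
where $r_0>0$ will be chosen small. By (\ref{super}), $q\leq\sin\nu\vartheta\leq1$.

The part of $\Omega$ with $r<1$ is a sector. There the coefficient of $\sin\nu\vartheta$ in the Fourier expansion of $e_k$ is $\alpha_kJ_\nu(\sqrt{\lambda_k}\,r)$, for some constant $\alpha_k$. Hence
\[
\langle q,e_k\rangle=\frac{\pi\alpha_k}{2\nu}\,\Pi\lambda_k^{-n}\int_{r_0}^1r^{1-2n}J_\nu(\sqrt{\lambda_k}\,r)\,dr.
\]
Weber's integral \cite[10.22.43]{DLMF} gives
\[
\int_0^\infty t^{1-2n}J_\nu(t)\,dt=2^{1-2n}\frac{\Gamma(\nu/2+1-n)}{\Gamma(\nu/2+n)}=\frac\nu\Pi.
\]
The range $r>1$ is negligible, since $|J_\nu|\leq1$ and $\Pi\lambda_k^{-n}\leq\Pi\nu^{-2n}\leq e^{-cn}$. So is the range $r<r_0$, if $r_0=r_0(n)$ is small enough. Thus
\begin{equation}\label{coef}
\langle q,e_k\rangle=\frac{\pi\alpha_k}{2\nu^2}\,(1+o(1)).
\end{equation}

To find $\alpha_k$, fix an interval $(s_1,s_2)$ with $s_2<0$ on which $\psi_k>0$. We integrate $e_k\sin\nu\vartheta$ over $\{s_1<(r-1)/\delta<s_2\}$ in two ways. In this region $(r-1)/\delta=s+o(1)$ and $\nu\vartheta=\pi z+o(1)$, so Lemma \ref{thin} applies. On the other hand,
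\[
J_\nu(\nu+a\nu^{1/3})=(2/\nu)^{1/3}\bigl(\Ai(-2^{1/3}a)+o(1)\bigr)
\]
uniformly for bounded $a$ \cite[10.19.8]{DLMF}. In view of (\ref{left}), the two computations give
\[
\frac\varsigma{\sqrt2}\left(\int_{s_1}^{s_2}\psi_k+o(1)\right)=\frac{\pi\alpha_k}{2\nu^2}\,\frac{2^{1/3}}{\beta_k}\left(\int_{s_1}^{s_2}\psi_k+o(1)\right).
\]
Together with (\ref{coef}), this proves (ii).
\end{proof}

\begin{theorem}\label{triangle}
Let $N\geq2$. For every sufficiently large $n$ there is a bounded convex domain $\Omega\subset\mathbb{R}^N$ with
\[
\varepsilon_n(\Omega,0)\geq c\,n^{-2/3}.
\]
If $N=2$, it can be taken to be a triangle.
\end{theorem}

\begin{proof}
Take the triangle above and put
\[
I_j:=\varsigma^{-2}\lambda_1^j\langle f,\phi_{n+j}\rangle=\varsigma^{-2}\sum_{k\geq1}\left(\frac{\lambda_1}{\lambda_k}\right)^j\langle q,e_k\rangle\langle1,e_k\rangle.
\]
By Lemma \ref{thin}, $\varsigma^{-1}\langle1,e_k\rangle\to\frac{2\sqrt2}\pi\int\psi_k$. So for $k=1,2$ the coefficients $\varsigma^{-2}\langle q,e_k\rangle\langle1,e_k\rangle$ have limits $B_1>0$ and $B_2<0$.

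Since $0\leq q\leq1$, we have $\|G^{m+1}q\|_2\leq\|\phi_{m+1}\|_2$. For $j\geq2m+2$, the Cauchy--Schwarz inequality and Lemma \ref{source}(i) bound the sum over $k\geq3$ in absolute value by $C(\lambda_1/\lambda_3)^j$. Hence, for fixed $\tau\geq3$ and $j=\lfloor\tau/\delta\rfloor$,
\[
I_{2j}-I_j\geq|B_2|\left(e^{-\tau(E_2-E_1)}-e^{-2\tau(E_2-E_1)}\right)-Ce^{-\tau(E_3-E_1)}-o(1),
\]
where $C$ does not depend on $\tau$. Fix $\tau$ so large that the right side has a positive limit. As $0<I_j\leq C$, we get $I_{2j}\geq(1+c)I_j$. Lemma \ref{mono} then gives $(1+\varepsilon_n)^j\geq1+c$, which is the claim for $N=2$.

For $N\geq3$ take $\Omega\times(-b,b)^{N-2}$. As $b\to\infty$, its first eigenvalue tends to that of $\Omega$. By (\ref{gamma}), its iterates on $\Omega\times\{0\}$ tend to those of $\Omega$. It suffices to take $b$ large.
\end{proof}

\subsection{Funnels in high dimension}

The next domain is a long channel followed by a funnel. The cross-sections of the funnel grow in volume but keep the same first eigenvalue. We have not tried to minimize the dimension.

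\begin{theorem}\label{funnel}
Let $N\geq3002$. For every sufficiently large $n$ there is a bounded domain $\Omega\subset\mathbb{R}^N$ with
\[
\varepsilon_n(\Omega,0)\geq c\left(\frac{\log n}n\right)^{2/3}.
\]
\end{theorem}

\begin{proof}
Put
\[
m=N-2,\quad F=\frac1{4n},\quad L=30\log n,\quad\xi=(FL)^{1/3},\quad\tau=\lceil4\xi/F\rceil,\quad\mathcal{A}=\tfrac23F^2n^3.
\]
Then $\xi^2\tau=4L+o(1)$ and $F\tau^{3/2}\sim8\sqrt L$. Let $V(s)=Fs_-$ and $w(s)=\pi\sqrt{2m}\,e^{2\xi s_+/m}$, and define $h(s)>0$ by
\[
\frac{\pi^2}{h^2}+\frac{m\pi^2}{w^2}=1+V.
\]
The domain is
\[
\Omega=\bigl\{(s,y_0,\ldots,y_m):|s|<n,\ |y_0|<h(s)/2,\ |y_i|<w(s)/2\text{ for }1\leq i\leq m\bigr\}.
\]
Its cross-section at $s$ has first eigenvalue $1+V(s)$ and volume comparable to $e^{2\xi s_+}$. In particular $\lambda_1\geq1$.

Let $f$ be the indicator function of $\{|s+Fn^2|<2\}$, and put $f_t=e^{t(\Delta+1)}f$ and $S(t)=\int f_t$. By (\ref{gamma}), $\langle f,\phi_j\rangle$ is the mean of $S$ under the Gamma law of shape $j$.

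\emph{Upper bound at step $n$.} Let $\zeta(t)$ be Lipschitz with $-F\leq\zeta'\leq0$, and put $g=e^{\zeta s}f_t$. Since $\zeta's\leq V$,
\[
\frac12\frac d{dt}\|g\|_2^2=\int\bigl((1+\zeta's+\zeta^2)g^2-|\nabla g|^2\bigr)\leq\zeta^2\|g\|_2^2.
\]
The choice $\zeta(t)=\max\{F(n-t),\xi\}$ gives
\[
\|e^{\xi s}f_t\|_{L^2(\{s>0\})}\leq C\exp\bigl(-\mathcal{A}+L+\xi^2(t-n)_+\bigr).
\]
For fixed $t\leq n$, the choice $\zeta(t')=F(t-t')$ gives
\[
\|f_t\|_2\leq C\exp\bigl(-F^2n^2t+F^2t^3/3\bigr)\leq C\exp\bigl(-\mathcal{A}+(n-t)^2/(16n)\bigr).
\]
For $t\geq n$ this norm does not increase. By the Cauchy--Schwarz inequality,
\[
S(t)\leq C\sqrt n\,e^{-\mathcal{A}+L}\exp\bigl((n-t)_+^2/(16n)+\xi^2(t-n)_+\bigr).
\]
Under the Gamma law of shape $n$, the event $t\leq n-r$ has probability at most $e^{-r^2/(2n)}$, and $e^{\xi^2(t-n)}$ has mean $e^{O(n\xi^4)}=O(1)$. Therefore
\begin{equation}\label{early}
\langle f,\phi_n\rangle\leq C\sqrt n\,e^{-\mathcal{A}+L}.
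\end{equation}

\emph{Lower bound at step $n+\tau$.} Fix $T\in[n+\tau,n+\tau+1]$. Let $Y,Y_0,\ldots,Y_m$ be independent random variables with density $\chi^2$ on $(-\frac12,\frac12)$, where $\chi(y)=\sqrt2\cos\pi y$. For $0\leq t\leq T$ put
\[
\bar s(t)=-F(n-t)_+^2+2\xi(t-n)_+,\qquad d(t)=\bigl(1+\min\{t,T-t\}\bigr)^{1/2},
\]
\[
s_t=\bar s(t)+d(t)Y,\qquad X_t=\bigl(s_t,\,h(s_t)Y_0,\,w(s_t)Y_1,\ldots,w(s_t)Y_m\bigr).
\]
Let $\rho_t$ be the density of $X_t$, and define $v$ by $\dot X_t=v(t,X_t)$. Then $\partial_t\rho+\operatorname{div}(\rho v)=0$ and $\int v\cdot\nabla\rho=-\frac d{dt}H(\rho_t)$. Moreover,
\begin{align*}
\frac d{dt}\int\rho_t\log f_t&=1+\int\rho\left(|\nabla\log f_t|^2+(v-\nabla\log\rho)\cdot\nabla\log f_t\right)\\
&\geq1-\frac14\int\rho\,|v-\nabla\log\rho|^2.
\end{align*}
Expand the square, integrate in time, and use $\log S(T)\geq\int\rho_T\log(f_T/\rho_T)$. This gives
\begin{equation}\label{trial}
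\log S(T)\geq\frac{H(\rho_0)+H(\rho_T)}2-\int_0^T\left(\frac14\mathbb{E}|\dot X_t|^2+\|\nabla\sqrt{\rho_t}\|_2^2-1\right)dt.
\end{equation}
To justify the computation, first multiply $Y_0,\ldots,Y_m$ by a factor less than $1$, so that $\rho_t$ has compact support in $\Omega$. Then let the factor tend to $1$ in (\ref{trial}).

We have $H(\rho_t)\geq2\xi\,\mathbb{E}(s_t)_+-C$. The entropy term in (\ref{trial}) is therefore at least $\xi\bar s(T)-C\geq8L-C$. With $c_0=\int(\chi/2+y\chi')^2=\frac14+\frac{\pi^2}{12}$, direct differentiation gives
\[
\|\nabla\sqrt{\rho_t}\|_2^2-1=\frac{\pi^2}{d^2}+\mathbb{E}\left[V+c_0\Bigl(\frac{h'^2}{h^2}+m\frac{w'^2}{w^2}\Bigr)\right],\qquad|\dot X_t|^2\leq\dot s_t^2\,(1+h'^2+mw'^2),
\]
where the functions of $s$ are evaluated at $s_t$.

For $t\leq n-\tau$ we have $d|Y|\leq\sqrt{n-t}<F(n-t)^2$, so $s_t<0$. For $t\geq n-\tau$ we have $d\leq2\sqrt\tau$ and $s_t\leq3\xi\tau$. Also $|h'/h|\leq F$ for $s<0$, and $|h'/h|\leq w'/w=2\xi/m$ for $s>0$. Consequently
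\begin{align*}
\int_0^T\left(\tfrac14\mathbb{E}\dot s_t^2+\pi^2d^{-2}\right)dt&\leq\tfrac12\mathcal{A}+4L+20\log n+o(1),\\
\int_0^T\mathbb{E}V\,dt&\leq\tfrac12\mathcal{A}+CF\tau^{3/2}\leq\tfrac12\mathcal{A}+C\sqrt L,\\
c_0\int_0^T\mathbb{E}\Bigl(\frac{h'^2}{h^2}+m\frac{w'^2}{w^2}\Bigr)dt&\leq\frac{72L}m+o(1).
\end{align*}
It remains to estimate the term $\dot s_t^2(h'^2+mw'^2)$. Before time $n-\tau$, the second factor is $O(n^{-2})$ and $\int\dot s_t^2=O(n)$. After that time, $\int\dot s_t^2=O(\log n)$ and $w(s_t)\leq Ce^{25L/m}\leq Cn^{1/4}$, because $m\geq3000$. The second factor is then $O(\xi^2n^{1/2})=O(n^{-1/7})$. So this term contributes $o(1)$.

Since $20\log n=2L/3$, we conclude that $\log S(T)\geq-\mathcal{A}+3L$ for large $n$. The Gamma law of shape $n+\tau$ gives mass at least $c/\sqrt n$ to $[n+\tau,n+\tau+1]$. By (\ref{early}),
\[
\langle f,\phi_{n+\tau}\rangle\geq cn^{-1}e^{2L}\langle f,\phi_n\rangle\geq e^L\langle f,\phi_n\rangle.
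\]
As $\lambda_1\geq1$, Lemma \ref{mono} yields $\varepsilon_n\geq L/\tau\geq\xi^2/5$.
\end{proof}

\section{Convergence for the $p$-Laplacian}\label{plap}

Let $1<p<\infty$, and let $\lambda_{1,p}$ be the first Dirichlet eigenvalue of $-\Delta_p$ in $\Omega$. In this section constants may also depend on $p$. As in \cite{BEM}, we put
\[
\phi_0\equiv1,\qquad-\Delta_p\phi_{n+1}=\phi_n^{p-1},\quad\phi_{n+1}\in W_0^{1,p}(\Omega),\qquad\gamma_n:=\inf_\Omega\left(\frac{\phi_n}{\phi_{n+1}}\right)^{p-1}.
\]
The iterates are bounded and positive. By the comparison principle, $\phi_i\leq a\phi_j$ implies $\phi_{i+1}\leq a\phi_{j+1}$. The ratio $\gamma_n/\lambda_{1,p}$ is invariant under dilations, so we may assume that $\lambda_{1,p}=1$.

\begin{lemma}\label{growth}
If $\lambda_{1,p}=1$, then $\|\phi_m\|_\infty\leq Cm^{N/p}$ for all $m\geq1$.
\end{lemma}

\begin{proof}
Let $\alpha=1/(2(p+1)m)$ and $\chi(x)=e^{-\alpha|x-x_0|}$, with $x_0$ arbitrary. For $0\leq j<m$ put $v=\phi_{j+1}$, $X=\|\chi\nabla v\|_p$ and $Y=\|\chi v\|_p$. Since $Y\leq\|\nabla(\chi v)\|_p$, we have $X\geq(1-\alpha)Y$. Testing the equation with $\chi^pv$ gives
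\[
\|\chi\phi_j\|_p^{p-1}\,Y\geq X^{p-1}(X-p\alpha Y)\geq\Bigl(1-\frac1{2m}\Bigr)^pY^p.
\]
By iteration, $\|\chi\phi_j\|_p\leq C\|\chi\|_{L^p(\mathbb{R}^N)}\leq Cm^{N/p}$ for all $j\leq m$.

Extended by zero, $v$ satisfies $-\Delta_pv\leq\|\phi_j\|_\infty^{p-1}$ in $\mathbb{R}^N$. The local boundedness estimate for nonnegative subsolutions \cite{Serrin} states that
\[
\sup_{B_{r/2}(x_0)}v\leq C\left(r^{-N/p}\|v\|_{L^p(B_r(x_0))}+r^{p/(p-1)}\|\phi_j\|_\infty\right).
\]
For a small $r=r(N,p)$ we obtain $\|\phi_{j+1}\|_\infty\leq Cm^{N/p}+\frac12\|\phi_j\|_\infty$, and the lemma follows.
\end{proof}

For $i\geq j\geq0$ put $D(i,j):=\log\sup_\Omega\phi_i/\phi_j$. By comparison, $D(i,j)\leq\log\|\phi_{i-j}\|_\infty<\infty$. The next lemma is a one-sided form of the firm nonexpansiveness exploited by Reich and Shafrir \cite{RS}.

\begin{lemma}\label{firm}
If $i>j\geq1$, then $D(i,j)\leq\frac12\bigl(D(i,j-1)+D(i-1,j)\bigr)$.
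\end{lemma}

\begin{proof}
Put $a=e^{D(i,j-1)}$, $b=e^{D(i-1,j)}$, $v=\phi_i$ and $w=\sqrt{ab}\,\phi_j$. With $\kappa=(b/a)^{(p-1)/2}$, we have
\[
-\Delta_pv\leq(b\phi_j)^{p-1}=\kappa w^{p-1},\qquad-\Delta_pw=(\sqrt{ab}\,\phi_{j-1})^{p-1}\geq\kappa v^{p-1}.
\]
Subtract and test with $(v-w)_+$. By the monotonicity of $-\Delta_p$,
\[
0\leq\int(w^{p-1}-v^{p-1})(v-w)_+.
\]
Hence $v\leq w$.
\end{proof}

We solve this recursion with a random walk, as in the analysis of averaged iterations in \cite{CSV}.

\begin{theorem}\label{nonlinear}
Let $1<p<\infty$ and let $\Omega\subset\mathbb{R}^N$ be a bounded domain. For every $n\geq1$,
\[
\gamma_n\leq\lambda_{1,p}\leq\left(1+C\,\frac{\log2n}{\sqrt n}\right)\gamma_n,
\]
where $C$ depends only on $N$ and $p$. In particular, $\gamma_n\to\lambda_{1,p}$.
\end{theorem}

\begin{proof}
Normalize $\lambda_{1,p}=1$, and let $e$ be a first eigenfunction with $0<e\leq1$. By comparison, $e\leq\phi_j$ for all $j$. If $\gamma_n>1$, comparison would also give $\phi_j\to0$. Hence $\gamma_n\leq1$.

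Starting from $(i,j)$, lower one of the two coordinates by $1$ at each step, each with probability $1/2$. Let $h(i,j)$ be the probability that the second coordinate reaches $0$ first, minus the probability that the first one does. Then $h$ satisfies the recursion of Lemma \ref{firm} with equality. Also $h(i,0)=1$ and $h(i,i)=0$ for $i\geq1$.

We have $D(i,i)=0$, and Lemma \ref{growth} gives $D(i,0)\leq C\log2n$ for $1\leq i\leq n+1$. Induction on $i+j$ shows that $D(i,j)\leq C\log(2n)\,h(i,j)$ for $1\leq j\leq i\leq n+1$.

From $(n+1,n)$, the second coordinate reaches $0$ first exactly when it is chosen at least $n$ times in the first $2n$ steps. By the symmetry of the binomial law,
\[
h(n+1,n)=\binom{2n}n4^{-n}\leq\frac1{\sqrt{\pi n}}.
\]
Since $1/\gamma_n=e^{(p-1)D(n+1,n)}$, the proof is complete.
\end{proof}

\section{Final comments}\label{final}

For $\sigma=0$, formula (\ref{gamma}) says that $n!\,\phi_n(x)=\mathbb{E}_x\tau_\Omega^n$, where $\tau_\Omega$ is the exit time of Brownian motion with generator $\Delta$. Theorem \ref{upper} is therefore also the moment inequality
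\[
\mathbb{E}_x\tau_\Omega^{n+1}\leq\frac{n+C\,n^{1/3}(\log2n)^{2/3}}{\lambda_1}\,\mathbb{E}_x\tau_\Omega^n,\qquad n\geq1,
\]
valid at every point of every bounded domain.

Two questions of optimality are not settled here. For general domains of dimension below $3002$, our upper and lower bounds differ by the factor $(\log n)^{2/3}$. For $p\neq2$, we do not know whether the exponent $1/2$ of Theorem \ref{nonlinear} can be raised to $2/3$. The argument of Section \ref{heat} uses the linearity and the symmetry of the heat flow in an essential way.

All our statements concern exact solutions of the boundary value problems. Numerical use of the bounds would also require pointwise control of the discretization error.

\end{document}
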